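# A transition inside the bulk for the largest eigenvector coordinate of sparse sample covariance matrices with power tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample covariance matrices $\mathbf X\mathbf X^*$, where $\mathbf X$ is a normalized sparse $n\times m$ matrix with $y=n/m\to y_0\in(0,1)$ and sparsity $np_n\ge\log^\beta n$, $\beta$ large. The entries are not truncated, and their density has a power tail of index $\alpha>2$. We assume that $n^{1-\theta+o(1)}$ entries of $\mathbf X$ are expected to exceed one in modulus, where $0\le\theta<1$. For an eigenvector chosen at random from a compact interval of the bulk on either side of the singular value $1+\sqrt{\theta y_0}$, we find the limit law of the largest coordinate. Below this point it is the Gumbel law of a uniformly distributed unit vector. Above it, at the singular value $s$, the square of the largest coordinate is larger by the factor $(1-\theta)y/(y-(s-1)^2)$ and obeys a Gumbel law with a different normalization.

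## 1. Introduction

The eigenvectors of a sample covariance matrix are the principal components of multivariate statistics, and their largest coordinates are used to select significant variables. It is therefore important to know how large a coordinate can be for pure noise. For Gaussian data an eigenvector is uniformly distributed on the sphere, and its largest coordinate is close to $\sqrt{2\log n/n}$.

The local Marchenko–Pastur law for logarithmic sparsity and truncated entries was obtained in [15]. Götze, Tikhomirov and Timushev [11] considered untruncated entries with $4+\delta$ moments in the bulk, using the configurations of large entries introduced by Aggarwal [1]. Their central estimate says that the resolvent stays bounded even in the rows that contain large entries. So these entries do not destroy delocalization. We ask whether they can nevertheless be seen in a bulk eigenvector.

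For light-tailed Wigner matrices the largest coordinate behaves as in the Gaussian case. Its Gumbel law was proved by Benigni and Lopatto [4], by Bao, Bucht and Schnelli [3] at the edge, and by Osman [14]. For Erdős–Rényi graphs of mean degree at least of order $\log^2n$, Henheik and Knowles [12] obtained the order $\sqrt{\log n/n}$ as an upper bound in the bulk. A Gumbel law with a nonconstant variance profile was found in [10] for the Gaussian Rosenzweig–Porter model. For sparse matrices with power tails, Auffinger and Tang [2] determined when the top eigenvectors are localized.

Here we show that power tails change the largest coordinate in the upper part of the bulk, already at leading order, and leave it unchanged in the lower part. If $np_n$ is a large power of $\log n$, the transition occurs at the eigenvalue $1$ for every tail index $\alpha>2$. Thus no finite number of moments guarantees the Gaussian answer in this regime. The result concerns a randomly chosen eigenvector. We do not treat a prescribed index, or fluctuations at the transition point.

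Several ingredients have predecessors. The variance profile (3.3) has the same form as the overlap with a population spike [13, 6]. Gaussian approximation of the projections of a row on the eigenvectors of a minor, and the resulting orthogonal invariance of a resolvent block, were used in [7] to study eigenvalues. We need this invariance at polynomially small probabilities and in the presence of large entries.

## 2. Main results

Let $X_{jl}$, $1\le j\le n$, $1\le l\le m$, be independent copies of a fixed real random variable with mean zero and variance one. Let $\xi_{jl}$ be independent Bernoulli variables with mean $p=p_n\in(0,1]$, independent of the $X_{jl}$. Put
$$\mathbf X=(x_{jl}),\qquad x_{jl}=\frac{\xi_{jl}X_{jl}}{\sqrt{mp}},\qquad y=\frac nm\to y_0\in(0,1).$$
Let $s_1\ge\dots\ge s_n$ be the singular values of $\mathbf X$, and let $\mathbf u_1,\dots,\mathbf u_n$ be corresponding orthonormal eigenvectors of $\mathbf X\mathbf X^*$. The *bulk* is the interval $(1-\sqrt{y_0},1+\sqrt{y_0})$. We impose two conditions.

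- Condition $(C0)$: for some $\alpha>2$ and $c_0>0$, the law of $|X_{11}|$ has on some half-line $(t_0,\infty)$ a density equal to $(c_0+o(1))t^{-1-\alpha}$ as $t\to\infty$.
- Condition $(C1)$: $np\ge\log^\beta n$ with $\beta=10^6\alpha/(\alpha-2)$, and
$$\Big(\frac\alpha2-1\Big)\frac{\log(np)}{\log n}\to\theta\in[0,1).$$

The value of $\beta$ has not been optimized. Define
$$K_n=nm\Pr\{|x_{11}|>1\}=n^{1-\theta+o(1)},\qquad s_c=1+\sqrt{\theta y_0},\qquad \sigma^2(s)=\frac{y}{y-(s-1)_+^2}.$$

**Theorem 2.1.** *Assume $(C0)$ and $(C1)$. Let $I$ be a fixed compact interval of positive length in the bulk, and let $k$ be chosen uniformly among the indices with $s_k\in I$. Let $x\in\mathbb R$.*

*(i) If $I$ lies to the left of $s_c$, then*
$$\Pr\big\{n\|\mathbf u_k\|_\infty^2\le2\log n-\log\log n-\log\pi+2x\big\}\to e^{-e^{-x}}.$$

*(ii) If $I$ lies to the right of $s_c$, then*
$$\Pr\big\{n\|\mathbf u_k\|_\infty^2\le2\sigma^2(s_k)\big(\log K_n-\log\log K_n+\log\varkappa(s_k)+x\big)\big\}\to e^{-e^{-x}},$$
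*where*
$$\varkappa(s)=\frac{\alpha\sqrt{ys}}{2\sigma(s)(s-1)^{1+\alpha/2}}.$$
*Moreover, if the maximum is attained in row $j$, then the largest of $x_{j1}^2,\dots,x_{jm}^2$ is $s_k-1+o(1)$ and the second largest is $o(1)$, in probability.*

Two intervals of these types can cover all but an arbitrarily small fraction of the singular values. Hence, for $k$ uniform in $\{1,\dots,n\}$,
$$\frac{n\|\mathbf u_k\|_\infty^2}{2\log n}-\max\big\{1,(1-\theta)\sigma^2(s_k)\big\}\to0\quad\text{in probability}.$$
If $np=n^{o(1)}$, then $\theta=0$ and this limit does not depend on $\alpha$. The theorem also covers dense matrices with $2<\alpha<4$, for which $\theta=\alpha/2-1$.

### Organization

Section 3 derives Theorem 2.1 from a Gaussian tail comparison, Theorem 3.2. Section 4 contains an entrywise local law, and Section 5 a Gaussian approximation of Schur complements. In Section 6 we show that most singular values are isolated and that their vectors give the predicted mass to each type of row. Section 7 proves Theorem 3.2 by rotating rows of the same type. Auxiliary statements are collected in Section 8.

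### Notation

The letters $C,c$ stand for positive constants that may vary. An event holds *with overwhelming probability* (w.o.p.) if its probability exceeds $1-n^{-Q}$ for every $Q$ and $n\ge n_0(Q)$, uniformly in the parameters involved. We fix a compact interval $I_1$ in the bulk that contains $I$ in its interior and does not contain $s_c$. With $\ell=\log n$, put
$$\varepsilon=\ell^{-6},\quad v_0=\frac{\ell^{20}}n,\quad\Delta=\frac{\ell^{-24}}n,\quad L=\lceil\ell^{60}\rceil,\quad\delta=\ell^{-230},\quad i_*=\lceil\ell^{256}\rceil,$$
$$N=\ell^{1200},\qquad W=N^5,\qquad\tau=W^{-12}.$$
Condition $(C1)$ implies $(mp)^{1-\alpha/2}\le\tau^{4\alpha}$ for large $n$.

## 3. Proof of Theorem 2.1

Let $\mathbf B=(x_{jl}\mathbb I\{|x_{jl}|>\tau\})$. Its nonzero entries are the edges of a bipartite graph on the $n+m$ row and column indices.

**Definition.** The connected components of this graph are called *clusters*. An isolated index is *typical*, and any other index is *deviant*. A set of indices is *closed* if it is a union of clusters.

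Let $\mathcal J_0$ be the set of typical rows, and put $w_j=0$ for these rows. If row $j$ belongs to a cluster with one edge, let $w_j$ be the modulus of the entry on that edge. For $1\le i\le i_*$, let $\mathcal J_i$ be the set of such rows with $i\delta\le w_j<(i+1)\delta$.

**Lemma 3.1.** *With probability tending to one, $\mathbf B$ has the following properties.*

1. *Every cluster has at most $\ell$ indices.*
2. *At most $\tau^{-\alpha-1}K_n\le\tau n$ indices are deviant. At most $\tau K_n$ indices lie in clusters with two or more edges.*
3. *Uniformly in $1\le i\le i_*$,*
$$|\mathcal J_i|=(1+o(1))K_n\int_{i\delta}^{(i+1)\delta}\alpha w^{-1-\alpha}\,dw\ge n^c.\tag{3.1}$$

The proof is given in Section 8. We call such a matrix $\mathbf B$ *admissible*. In the rest of Sections 3–7 we condition on an admissible $\mathbf B$, and all estimates are uniform in it. By $(C0)$ and $(C1)$, the unconditional law satisfies $m\mathbb E x_{11}^2\mathbb I\{|x_{11}|>\tau\}\le\tau^3$. After conditioning, the entries outside the support of $\mathbf B$ are therefore independent and identically distributed, with
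$$|x_{jl}|\le\tau,\qquad|\mathbb Ex_{jl}|\le\frac\tau m,\qquad\mathbb Ex_{jl}^2=\frac{1+O(\tau)}m.\tag{3.2}$$

For $s$ in the bulk and $t\ge0$ put
$$\phi_s(t)=\frac{y(1+t)}{(1+t)(y+t)-s^2t}.\tag{3.3}$$
For $s\in I_1$, the function $\phi_s(w^2)$ is Lipschitz in $(s,w)$ and is at most $C/(1+w^2)$. We have
$$\frac1{\phi_s(t)}=1-\frac{(s-1)^2}y+\frac{(1+t-s)^2}{y(1+t)},\qquad\max_{t\ge0}\phi_s(t)=\sigma^2(s),\tag{3.4}$$
and the maximum is attained at $t=(s-1)_+$.

Let $\mathbf Z(E)$ be a centered Gaussian vector in $\mathbb R^n$ with covariance $\phi_E(\mathbf B\mathbf B^*)$. Its coordinates in different clusters are independent. For a set $U$ of rows put
$$G_U(E,t)=\Pr\{|Z_j(E)|>t\text{ for all }j\in U\},$$
and write $G_j$ for $G_{\{j\}}$. The main step is the following comparison.

**Theorem 3.2.** *There are events $\mathcal R_k\subset\mathcal R_{kj}$, $1\le k,j\le n$, with the following properties.*

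*(a) The expected number of $k$ such that $s_k\in I$ and $\mathcal R_k$ fails is $o(n)$.*

*(b) Put*
$$\begin{aligned}\omega_+(E)&=\mathbb E\#\{k:|s_k-E|\le n^{-1}+2\Delta\},\\ \omega_-(E)&=\mathbb E\#\{k:|s_k-E|\le n^{-1}-2\Delta,\ \mathcal R_k\text{ holds}\},\\ \omega_U(E,t)&=\mathbb E\#\{k:|s_k-E|\le n^{-1};\ \mathcal R_{kj}\text{ holds and }\sqrt n|u_k(j)|>t\text{ for all }j\in U\}.\end{aligned}$$
*For fixed $q,Q$ and large $n$, all $E\in I_1$, all $t$ and all $U$ with $|U|=q$,*
$$\omega_-(E)G_U(E,t+\ell^{-1})-n^{-Q}\le\omega_U(E,t)\le\omega_+(E)G_U(E,t-\ell^{-1})+n^{-Q}.$$

*Proof of Theorem 2.1.* Fix $x$. Let $\chi(s_k)^2$ be the threshold for $n\|\mathbf u_k\|_\infty^2$ in the relevant part of the theorem. Put $\mathcal M=\mathcal J_0$ in case (i) and $\mathcal M=\bigcup_{i\ge1}\mathcal J_i$ in case (ii). We first show that, uniformly in $E\in I_1$ and $\chi=\chi(E)+O(\ell^{-1})$,
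$$\sum_{j\in\mathcal M}G_j(E,\chi)\to e^{-x},\qquad\sum_{j\notin\mathcal M}G_j(E,\chi)\to0,\qquad\max_jG_j(E,\chi)\to0.\tag{3.5}$$
By (3.4), every $Z_j$ has variance at most $\sigma^2=\sigma^2(E)$. This gives the last limit.

In case (i), the rows in $\mathcal M$ have variance one and $|\mathcal M|\sim n$, which gives the first limit. If $\theta=0$, then $\sigma=1$, and the other rows contribute $O(\tau)$. If $\theta>0$, they contribute at most $n^{1-\theta-1/\sigma^2+o(1)}$. This tends to zero because $E<s_c$.

In case (ii), every $G_j$ is at most $C\ell/K_n$. So the clusters with several edges contribute $O(\ell\tau)$. The remaining rows outside $\mathcal M$ have variance at most $1+o(1)$. They contribute at most $n^{1-(1-\theta)\sigma^2+o(1)}$, which tends to zero because $E>s_c$. Fix a small $\kappa>0$. Since $|\mathcal M|=K_n^{1+o(1)}$, formula (3.4) gives
$$\sum_{j\in\mathcal M:\ |w_j^2-E+1|>\kappa}G_j(E,\chi)\le n^{-c}.\tag{3.6}$$
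For the other rows of $\mathcal M$, the value of $G_j$ varies by a factor $1+O(\ell\delta)$ within each $\mathcal J_i$. By (3.1), (3.4) and Laplace's method, their sum is asymptotic to
$$K_n\int_{E-1-\kappa}^{E-1+\kappa}\frac\alpha2t^{-1-\alpha/2}\sqrt{\frac{2\phi_E(t)}{\pi\chi^2}}\,e^{-\chi^2/(2\phi_E(t))}dt\sim\frac{K_n\alpha\sigma\sqrt{yE}}{(E-1)^{1+\alpha/2}\chi^2}e^{-\chi^2/(2\sigma^2)}\to e^{-x}.$$
This proves (3.5).

Let $\bar n$ be $n$ times the Marchenko–Pastur mass of $\{s^2:s\in I\}$. By (4.5) below, $\#\{k:s_k\in I\}=(1+o(1))\bar n$ w.o.p. Hence the joint law of the matrix and the random index is within $o(1)$ in total variation of the measure
$$\mathbb M(\cdot)=\frac1{\bar n}\,\mathbb E\sum_{k:\,s_k\in I}\mathbb I\{\cdot\}.$$
Let $\mathcal N_k$ be the number of $j\in\mathcal M$ such that $\mathcal R_{kj}$ holds and $\sqrt n|u_k(j)|>\chi(s_k)$. Let $I^+$ and $I^-$ be the interval $I$ enlarged and reduced by $1/n$ at each end. The $q$-th factorial moment of $\mathcal N_k$ under $\mathbb M$ lies between the two numbers
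$$\frac{n\,q!}{2\bar n}\int_{I^\pm}\sum_{U\subset\mathcal M,\ |U|=q}\omega_U\big(E,\chi(E)\mp\ell^{-1}\big)\,dE.$$
Distinct rows of $\mathcal M$ lie in distinct clusters, so $G_U=\prod_{j\in U}G_j$. By Theorem 3.2(a) and (4.5), $\frac n2\int_{I^\pm}\omega_\pm\sim\bar n$. Now Theorem 3.2(b) and (3.5) show that the factorial moment tends to $e^{-qx}$. Thus $\mathcal N_k$ is asymptotically Poisson with mean $e^{-x}$.

Apply the same upper bound with $q=1$ to the rows outside $\mathcal M$, and recall that $\mathcal R_k$ holds with probability $1-o(1)$. With probability tending to one, no such row exceeds the threshold, and $\mathcal N_k$ counts all rows that do. This proves both limit laws.

In case (ii), (3.6) excludes in the same way the rows of $\mathcal M$ with $|w_j^2-s_k+1|>2\kappa$. Letting $x\to-\infty$ and $\kappa\to0$, we obtain the assertion about the location of the maximum. $\square$

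## 4. Estimate of the resolvent entries

Put
$$\mathbf V=\begin{bmatrix}\mathbf O&\mathbf X\\\mathbf X^*&\mathbf O\end{bmatrix},\qquad\mathbf R(z)=(\mathbf V-z)^{-1},\qquad z=E+iv.$$
Let $\mathbf V_{\mathbf B}$ be the analogous matrix built from $\mathbf B$. For a closed set $T$, let $\mathbf V^{(T)}$ be the minor without the indices in $T$, with resolvent $\mathbf R^{(T)}$. Put
$$\mathbf H=\mathbf V_{T^cT},\qquad\mathbf M(z)=\mathbf V_{TT}-z-\mathbf H^*\mathbf R^{(T)}(z)\mathbf H.$$
The matrix $\mathbf H$ is independent of the minor. Its entries that are not identically zero are independent and satisfy (3.2). Block inversion gives
$$\mathbf R_{TT}=\mathbf M^{-1},\quad\mathbf R_{T^cT}=-\mathbf R^{(T)}\mathbf H\mathbf R_{TT},\quad\mathbf R_{T^cT^c}=\mathbf R^{(T)}+\mathbf R^{(T)}\mathbf H\mathbf R_{TT}\mathbf H^*\mathbf R^{(T)}.\tag{4.1}$$

Let $g_y$ be the symmetrized Marchenko–Pastur density, $S$ its Stieltjes transform, and $\widetilde S=yS-(1-y)/z$. Then $1/S=-z-\widetilde S$ and $1/\widetilde S=-z-yS$. Write $\operatorname{diag}(a,b)$ for the diagonal matrix equal to $a$ on row indices and to $b$ on column indices. Define
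$$\boldsymbol\Pi(z)=\big(\mathbf V_{\mathbf B}+\operatorname{diag}(1/S,1/\widetilde S)\big)^{-1}.$$
This matrix is block diagonal with respect to the clusters. For $E$ in a compact part of the bulk and $0\le v\le1$, the imaginary parts of $1/S$ and $1/\widetilde S$ are at most $-c$. Hence $\|\boldsymbol\Pi\|\le C$ and $\|\boldsymbol\Pi(z)-\boldsymbol\Pi(E)\|\le Cv$.

The row block of $\boldsymbol\Pi$ is $(1/S-\widetilde S\,\mathbf B\mathbf B^*)^{-1}$. At $v=0$ we have $|S|^2=1/y$ and $\operatorname{Im}\widetilde S=y\operatorname{Im}S$, and a direct calculation gives
$$\operatorname{Im}\frac1{1/S(E)-t\widetilde S(E)}=\phi_E(t)\operatorname{Im}S(E).\tag{4.2}$$

**Lemma 4.1.** *Fix a compact interval in the bulk, and let $T$ be closed with $|T|\le\sqrt n$. W.o.p., for all $E$ in this interval and $v_0\le v\le1$,*
$$\max_{j,l\notin T}|R^{(T)}_{jl}-\Pi_{jl}|\le\ell^8\Phi,\qquad\Phi:=\tau+(nv)^{-1/2}.$$
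*Also $\|(\mathbf V_{\mathbf B})_{\mathcal C\mathcal C}\mathbf R_{\mathcal C\mathcal C}\|\le C$ for every cluster $\mathcal C$.*

*Proof.* We take $T=\emptyset$. A general minor is a matrix of the same kind, and the change of dimensions adds only errors $O(\ell n^{-1/2})$.

Let $E$ run over a grid of step $n^{-3}$, and decrease $v$ from $1$ in steps of $n^{-3}$. We work on the event that Lemma 8.1 holds at all grid points, for every cluster $\mathcal C$, with $\mathbf F=\mathbf R^{(\mathcal C)}$ and the columns of the corresponding $\mathbf H$.

Suppose that at the current point all entries of $\mathbf R$ and of all $\mathbf R^{(\mathcal C)}$ are bounded by $\ell$. This is true for $v=1$. Put
$$\mathsf s=\frac1n\sum_{j\le n}R_{jj},\qquad\widetilde{\mathsf s}=\frac1m\sum_{j>n}R_{jj}=y\mathsf s-\frac{1-y}z.$$
By interlacing and the analogous identity for the minor, deleting $\mathcal C$ changes these sums by $O(\ell/(nv))$. Ward's identity and Lemma 8.1 show that the entries of $\mathbf R^{(\mathcal C)}\mathbf H$ are $O(\ell^6\Phi)$ and that, entrywise,
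$$\mathbf R_{\mathcal C\mathcal C}^{-1}=(\mathbf V_{\mathbf B})_{\mathcal C\mathcal C}-z-\operatorname{diag}(\widetilde{\mathsf s},y\mathsf s)+O(\ell^6\Phi).\tag{4.3}$$
For a typical row this gives $1+(z+\widetilde{\mathsf s})R_{jj}=O(\ell^7\Phi)$. At most $\tau n$ rows are deviant, so averaging yields
$$y(\mathsf s-S)\Big(\mathsf s-\frac1{yS}\Big)=1+(z+\widetilde{\mathsf s})\mathsf s=O(\ell^7\Phi).$$
The imaginary part of $\mathsf s-1/(yS)$ is at least $c$. Therefore $|\mathsf s-S|\le C\ell^7\Phi$.

Since $|\mathcal C|\le\ell$, it follows from (4.3) that $\|\mathbf R_{\mathcal C\mathcal C}^{-1}-\boldsymbol\Pi_{\mathcal C\mathcal C}^{-1}\|\le C\ell^7\Phi=o(1)$. This proves the first assertion inside the clusters, and it proves the second assertion. By (4.1), the entries between clusters are $O(\ell^7\Phi)$, and $R_{jl}-R^{(\mathcal C)}_{jl}=O(\ell^{13}\Phi^2)$.

Thus all entries under consideration are bounded by $C$. They are $n^2$-Lipschitz in $z$, so the induction continues and the bounds extend off the grid. $\square$

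We record three consequences, which hold w.o.p. in a neighbourhood of $I_1$. First, a unit eigenvector $\boldsymbol\psi$ of $\mathbf V^{(T)}$ with eigenvalue $\lambda$ satisfies
$$\psi(j)^2\le v_0\operatorname{Im}R^{(T)}_{jj}(\lambda+iv_0)\le C\ell^{20}/n.\tag{4.4}$$
Second, integrating $\operatorname{Im}\operatorname{Tr}\mathbf R^{(T)}(E+iv_0)$ over an interval $J$ with $|J|\ge\ell^{21}/n$ gives
$$\#\{\text{eigenvalues of }\mathbf V^{(T)}\text{ in }J\}=(1+o(1))\,2n\int_Jg_y.\tag{4.5}$$
The error from the ends of $J$ is $O(nv_0\log(|J|/v_0))$.

Third, let $\mathbf a$ be a unit vector supported in one cluster, with $\mathbf B\mathbf B^*\mathbf a=w^2\mathbf a$ and $w>0$. Then $\mathbf a=\mathbf B\mathbf b/w$ for a unit vector $\mathbf b$ in that cluster. The last assertion of Lemma 4.1 gives $|\mathbf a^*\mathbf R\mathbf a|\le C/w$, and therefore
$$n\langle\mathbf a,\mathbf u_k\rangle^2\le C\ell^{20}/w.\tag{4.6}$$

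## 5. Gaussian approximation of the Schur complement

Let $T$ be closed, $|T|\le\ell^{62}$, and $E\in I_1$. Let $(\mu_a,\boldsymbol\psi_a)$ be the eigenpairs of $\mathbf V^{(T)}$, and put $\mathcal W=\{a:|\mu_a-E|\le W/n\}$. By (4.5), $|\mathcal W|\le CW$ w.o.p.

**Lemma 5.1.** *There is a real matrix $\mathbf D=\operatorname{diag}(d_1,d_2)$ depending only on $\mathbf V^{(T)}$ and $E$, and there are vectors $\mathbf g_a\in\mathbb R^T$, $a\in\mathcal W$, on an enlarged probability space, with the following properties. Given $\mathbf V^{(T)}$, the $\mathbf g_a$ are independent standard Gaussian vectors. W.o.p.,*
$$\Big\|\mathbf M(z)-\Big((\mathbf V_{\mathbf B})_{TT}-\mathbf D-z-\frac1{2m}\sum_{a\in\mathcal W}\frac{\mathbf g_a\mathbf g_a^*}{\mu_a-z}\Big)\Big\|\le W^{-1/4}$$
*for all complex $z$ with $|z-E|\le\sqrt W/n$ and $\min_a|z-\mu_a|\ge W^{-2}/n$.*

*Proof.* Condition on a minor satisfying Lemma 4.1. Note that $\|\mathbf V_{TT}-(\mathbf V_{\mathbf B})_{TT}\|\le\tau|T|$.

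We first treat the eigenvalues outside $\mathcal W$. Put $\mathbf F(z)=\sum_{a\notin\mathcal W}\boldsymbol\psi_a\boldsymbol\psi_a^*/(\mu_a-z)$ and $\eta=W/n$. For real $t$,
$$\Big|\frac{\mathbb I\{|t|>\eta\}}t-\frac1{t-i\eta}\Big|\le\frac{C\eta}{t^2+\eta^2},\qquad\frac{\mathbb I\{|t|>\eta\}}{t^2}\le\frac2{t^2+\eta^2}.$$
Comparing with $\mathbf R^{(T)}(E+i\eta)$, we get $|F_{jl}(E)|\le C$ and $n^{-1}\sum_l|F_{jl}(E)|^2\le C/W$. Lemma 8.1 now gives, w.o.p.,
$$\|\mathbf H^*\mathbf F(E)\mathbf H-\mathbf D\|\le C|T|\ell^5W^{-1/2},\qquad D_{jj}=\sum_lF_{ll}(E)\,\mathbb EH_{lj}^2.$$
The diagonal matrix $\mathbf D$ has the required form. By the same lemma, applied to $\mathbf R^{(T)}(E+i\eta)$,
$$\|\mathbf H^*(\mathbf F(z)-\mathbf F(E))\mathbf H\|\le\frac{C|z-E|}\eta\operatorname{Im}\operatorname{Tr}\mathbf H^*\mathbf R^{(T)}(E+i\eta)\mathbf H\le C|T|W^{-1/2}.$$

For $a\in\mathcal W$ put $\mathbf y_a=\sqrt{2m}\,\mathbf H^*\boldsymbol\psi_a$. These $\mu_a$ are positive, so the row parts of the vectors $\sqrt2\boldsymbol\psi_a$ are orthonormal, and so are their column parts. By (3.2), the array $(\mathbf y_a)$ has coordinates with means $O(\tau)$, and its covariance is $1+O(\tau)$ times the identity.

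This array has dimension at most $W^2$. After centering, it is a sum of independent vectors, one for each entry of $\mathbf H$. By (4.4), their norms are at most $\tau W$. Lemma 8.2 provides a coupling with $|\mathbf y_a-\mathbf g_a|\le\tau W^7$ and $|\mathbf g_a|\le W$ w.o.p. Replacing $\mathbf y_a$ by $\mathbf g_a$ in $(2m)^{-1}\sum_{a\in\mathcal W}\mathbf y_a\mathbf y_a^*/(\mu_a-z)$ costs at most $C\tau W^{11}=C/W$. The sum of all errors is less than $W^{-1/4}$. $\square$

## 6. Regular singular values

We say that an eigenvalue *has gap $\gamma$* if it is simple and its distance from the rest of the spectrum is at least $\gamma$. The next proof uses the counting argument of Combes, Germinet and Klein [9].

**Lemma 6.1.** *The expected number of $s_k\in I$ that do not have gap $\Delta$ is $O(n/\ell^2)$.*

*Proof.* Apply Lemma 5.1 to $T=\{j\}$, where $j$ is a typical row, with $z=E+i\Delta$. By (4.5), the minor has two eigenvalues $\mu_a,\mu_b$ in $E+[\ell^{21}/n,2\ell^{21}/n]$.

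Condition on the minor, the other Gaussian variables, and the direction of $(g_a,g_b)$. The approximation of $1/R_{jj}$ in Lemma 5.1 is then an affine function of $g_a^2+g_b^2$. Its slope has modulus at least $c\ell^{-21}$, and $g_a^2+g_b^2$ has a bounded density. Thus, w.o.p.,
$$\Pr\{|R_{jj}|>t\mid\mathbf V^{(j)}\}\le C\ell^{21}/t,\qquad1\le t\le W^{1/4}.$$
Since $v\operatorname{Im}R_{jj}(E+iv)$ increases in $v$, we also have $\operatorname{Im}R_{jj}(z)\le Cv_0/\Delta=C\ell^{44}$ w.o.p. Consequently $\mathbb E[\operatorname{Im}R_{jj}(z)\mid\mathbf V^{(j)}]\le C\ell^{22}$ w.o.p.

Let $\mathsf n(E)$ and $\mathsf n_j(E)$ count the eigenvalues of $\mathbf V$ and $\mathbf V^{(j)}$ in $[E-\Delta,E+\Delta]$. Interlacing gives $\mathsf n-1\le\mathsf n_j$. By (4.4), the typical rows carry at least half of the mass of each $\mathbf u_k$ in question. Hence, w.o.p.,
$$\mathsf n(\mathsf n-1)\le C\Delta\sum_{j\in\mathcal J_0}\mathsf n_j\operatorname{Im}R_{jj}(E+i\Delta).$$
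Since $\int_{I_1}\mathsf n_j\,dE\le2\Delta n$, we obtain $\mathbb E\int_{I_1}\mathsf n(\mathsf n-1)\,dE\le C\ell^{22}\Delta^2n^2$. Every singular value counted in the lemma contributes at least $\Delta$ to this integral. $\square$

The next lemma is proved with a product of two resolvents, as in work on quantum ergodicity such as [8].

**Lemma 6.2.** *Let $\mathcal J=\mathcal J_i$ for some $0\le i\le i_*$, and put*
$$A_{kl}=\frac n{|\mathcal J|}\sum_{j\in\mathcal J}u_k(j)u_l(j),\qquad\bar\phi_E=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\phi_E(w_j^2).$$
*Then $\mathbb E\sum_{s_k\in I}(A_{kk}-\bar\phi_{s_k})^2\le CnN^{-1/4}$.*

*Proof.* Take $E\in I_1$, $v=N/n$ and $z=E+iv$. Put $\rho=\operatorname{Im}S(E)$, $\phi_j=\phi_E(w_j^2)$ and
$$f_k=\frac{v^2}{(s_k-E)^2+v^2},\qquad P_{jj'}=n\sum_kf_ku_k(j)u_k(j')=2N\operatorname{Im}R_{jj'}+O(nv^2).$$
Expanding the square gives
$$\sum_{k,l}f_kf_l\big(A_{kl}-\bar\phi_E\mathbb I\{k=l\}\big)^2=\frac1{|\mathcal J|^2}\sum_{j,j'\in\mathcal J}P_{jj'}^2-2\bar\phi_E\sum_kf_k^2A_{kk}+\bar\phi_E^2\sum_kf_k^2.\tag{6.1}$$

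Since $2f_k^2=f_k-v^2\operatorname{Re}(s_k-z)^{-2}$, we have
$$n\sum_kf_k^2u_k(j)^2=N\operatorname{Im}R_{jj}-Nv\operatorname{Re}R_{jj}'+O(nv^2).$$
Lemma 4.1 and Cauchy's estimate give $|R_{jj}-\Pi_{jj}|+v|R_{jj}'|=O(N^{-2/5})$. Average over $\mathcal J$, and separately over all rows. By (4.2), w.o.p.,
$$\sum_kf_k^2A_{kk}=N\rho\bar\phi_E+O(N^{3/5}),\qquad\sum_kf_k^2=N\rho+O(N^{3/5}).\tag{6.2}$$

Now let $j\ne j'$ belong to $\mathcal J$, and let $T$ be the union of their two clusters. Lemmas 4.1 and 8.1 give $\mathbf M=\boldsymbol\Pi_{TT}^{-1}+O(N^{-2/5})$ w.o.p. Put $\mathbf r=\boldsymbol\Pi\mathbf e_j$ and $\mathbf r'=\boldsymbol\Pi\mathbf e_{j'}$. Expanding $\mathbf M^{-1}$ to first order and using Lemma 5.1, we get, w.o.p.,
$$R_{jj'}=Y+O(N^{-4/5}),\qquad Y=\frac1{2m}\sum_{a\in\mathcal W}\frac{(\mathbf r^{\mathsf T}\mathbf g_a)(\mathbf r'^{\mathsf T}\mathbf g_a)}{\mu_a-z}.$$
The vectors $\mathbf r$ and $\mathbf r'$ have disjoint supports. Given the minor, therefore,
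$$\mathbb E|Y|^2=\frac{|\mathbf r|^2|\mathbf r'|^2}{4m^2}\sum_{a\in\mathcal W}\frac1{|\mu_a-z|^2},\qquad|\mathbb EY^2|\le\frac C{m^2}\Big|\sum_{a\in\mathcal W}\frac1{(\mu_a-z)^2}\Big|.$$
Including the indices outside $\mathcal W$ changes each sum by $O(n^2/W)$. By Lemma 4.1 and Cauchy's estimate, the first sum is $2n^2\rho/N+O(n^2N^{-7/5})$ and the second is $O(n^2N^{-7/5})$.

We have $-\operatorname{Im}\boldsymbol\Pi^{-1}=y\rho+O(v)$. Ward's identity for $\boldsymbol\Pi$ and (4.2) then give $|\mathbf r|^2=\phi_j/y+O(v)$, and similarly for $\mathbf r'$. Hence
$$\mathbb E(\operatorname{Im}Y)^2=\frac{\rho\phi_j\phi_{j'}}{4N}+O(N^{-7/5}),\qquad\mathbb EP_{jj'}^2=N\rho\phi_j\phi_{j'}+O(N^{3/4}).$$
The terms with $j=j'$ in (6.1) contribute $O(N^2/|\mathcal J|)=o(1)$. In view of (6.2), the leading terms in (6.1) cancel. Keeping only $k=l$ on the left, we find
$$\mathbb E\sum_kf_k^2(A_{kk}-\bar\phi_E)^2\le CN^{3/4}.$$
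Integrate over $E\in I_1$. For $|E-s_k|\le v$ we have $f_k\ge1/2$ and $\bar\phi_E=\bar\phi_{s_k}+O(v)$, and the lemma follows. $\square$

We now replace each $\mathcal J_i$ by a small reference set $J_i\subset\mathcal J_i$ with $|J_i|=L$.

**Definition.** Let $\mathcal I\subset\{0,\dots,i_*\}$ and $r\ge1$. An index $k$ is *$(\mathcal I,r)$-regular* if $s_k$ has gap $\Delta/r$ and
$$\Big|\frac nL\sum_{j\in J_i}u_k(j)^2-\phi_{s_k}(i^2\delta^2)\Big|\le r\varepsilon\qquad\text{for all }i\in\mathcal I.$$
Let $\mathcal R_k$ be the event that $k$ is $(\{0,\dots,i_*\},1)$-regular.

**Lemma 6.3.** *The sets $J_i$ can be chosen, depending only on $\mathbf B$, so that Theorem 3.2(a) holds.*

*Proof.* By Lemma 6.2, the expected number of $s_k\in I$ with $|A_{kk}-\bar\phi_{s_k}|>\varepsilon/2$ for some $i$ is at most $Cn\,i_*\varepsilon^{-2}N^{-1/4}=O(n\ell^{-32})$. Also $\bar\phi_{s_k}=\phi_{s_k}(i^2\delta^2)+O(\delta)$.

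Choose the $J_i$ uniformly at random, independently of the matrix. On the event (4.4), Hoeffding's inequality for sampling without replacement shows that the averages over $J_i$ and $\mathcal J_i$ differ by more than $\varepsilon/4$ with probability at most $2\exp(-cL\varepsilon^2\ell^{-40})\le2e^{-c\ell^8}$. Together with Lemma 6.1, this proves the assertion on average over the $J_i$, and hence for some fixed choice. $\square$

## 7. Proof of Theorem 3.2

In each cluster choose an orthonormal basis of the span of its rows consisting of eigenvectors $\mathbf a_\nu$ of $\mathbf B\mathbf B^*$, with eigenvalues $w_\nu^2$. We call these vectors *channels*. If $w_\nu>0$, put $\mathbf b_\nu=\mathbf B^*\mathbf a_\nu/w_\nu$.

A channel has *class* $i=\lfloor w_\nu/\delta\rfloor$ if this number is at most $i_*$. Otherwise it is *large*, and then $w_\nu\ge\ell^{26}$. For $j\in\mathcal J_i$ we take $\mathbf e_j$ as the channel; it has class $i$.

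For a set $U$ of rows, let $\mathcal I(U)$ be the set of classes that occur in the clusters meeting $U$. Let $\mathcal R_{kj}$ be the event that $k$ is $(\mathcal I(\{j\}),16)$-regular. Then $\mathcal R_k\subset\mathcal R_{kj}$, and $\bigcap_{j\in U}\mathcal R_{kj}$ is the event that $k$ is $(\mathcal I(U),16)$-regular. Part (a) is Lemma 6.3. To prove (b), fix $U$ and $E$.

**Step 1. An auxiliary matrix.** Let $T$ be the union of the clusters that meet $U$ or one of the sets $J_i$, $i\in\mathcal I(U)$. Then $|T|\le\ell^{62}$. Each class $i\in\mathcal I(U)$ has $L_i$ channels in $T$, where $L\le L_i\le L+q\ell$.

In the decomposition $\sum_\nu w_\nu\mathbf a_\nu\mathbf b_\nu^*$ of $\mathbf B$ on $T$, replace $w_\nu$ by $i\delta$ for every channel of class $i$. Call the result $\widehat{\mathbf B}$. With the objects of Lemma 5.1 and $\mathbf G=(2m)^{-1/2}(\mathbf g_a)_{a\in\mathcal W}$, define the real symmetric matrix
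$$\widehat{\mathbf V}=\begin{bmatrix}\mathbf V_{\widehat{\mathbf B}}-\mathbf D&\mathbf G\\\mathbf G^*&\operatorname{diag}(\mu_a)_{a\in\mathcal W}\end{bmatrix}.$$
Let $\widehat{\mathbf M}(z)$ be the Schur complement of $\widehat{\mathbf V}-z$ on $T$. W.o.p., for all $z$ allowed in Lemma 5.1,
$$\|\mathbf M(z)-\widehat{\mathbf M}(z)\|\le2\delta.\tag{7.1}$$

**Step 2. Matching of eigenpairs.** We claim that the following holds w.o.p. Let $\lambda$ be an eigenvalue of either $\mathbf V$ or $\widehat{\mathbf V}$, with $|\lambda-E|\le3/(2n)$ and with gap $\gamma\in[\Delta/64,\Delta]$. Then the other matrix has an eigenvalue within $\gamma/4$ of $\lambda$ that has gap $\gamma/4$. For a suitable choice of signs, the two unit eigenvectors satisfy
$$\sqrt n\,|\boldsymbol\psi_T-\widehat{\boldsymbol\psi}_T|\le\ell^{-20}.\tag{7.2}$$

To prove this, put $z_0=E+iv_0$. By Lemma 4.1 and (7.1), both $\mathbf M(z_0)^{-1}$ and $\widehat{\mathbf M}(z_0)^{-1}$ have norm at most $C|T|$.

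Take two circles centered at $\lambda$, with radii in $[\gamma/8,\gamma/4]$ and $[\gamma/2,3\gamma/4]$. Since $|\mathcal W|\le CW$, we can choose them at distance at least $W^{-2}/n$ from all $\mu_a$. If $z$ lies on one of the circles and $t$ is an eigenvalue of the matrix to which $\lambda$ belongs, then $|t-z|\ge\gamma/8$. Therefore
$$\Big|\frac1{t-z}-\frac1{t-z_0}\Big|\le\frac{Cv_0}\Delta\operatorname{Im}\frac1{t-z_0}.$$
So the $T\times T$ block of the resolvent of that matrix has norm at most $C|T|v_0/\Delta\le C\ell^{106}$ on the circles.

By (7.1), all matrices on the segment between $\mathbf M(z)$ and $\widehat{\mathbf M}(z)$ are invertible for $z$ on the circles. Thus $\det\mathbf M$ and $\det\widehat{\mathbf M}$ have the same winding numbers. Moreover,
$$\det(\mathbf V-z)=\det\mathbf M(z)\prod_a(\mu_a-z),\qquad\det(\widehat{\mathbf V}-z)=\det\widehat{\mathbf M}(z)\prod_{a\in\mathcal W}(\mu_a-z).$$
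Hence each circle encloses exactly one eigenvalue of each matrix. Integration of $\mathbf M^{-1}-\widehat{\mathbf M}^{-1}$ over the smaller circle gives
$$n\|\boldsymbol\psi_T\boldsymbol\psi_T^*-\widehat{\boldsymbol\psi}_T\widehat{\boldsymbol\psi}_T^*\|\le Cn\Delta\delta\ell^{212}=C\ell^{-42}.$$
This implies (7.2) and proves the claim. Distinct eigenvalues with gap $\gamma$ have distinct partners.

For an eigenvector $\widehat{\boldsymbol\psi}$, let $\widehat{\mathbf u}$ be the restriction of $\sqrt2\,\widehat{\boldsymbol\psi}$ to the rows of $T$. Call the eigenpair *$r$-regular* if it has gap $\Delta/r$ and
$$\widehat\phi_i:=\frac n{L_i}\sum_{\nu\text{ of class }i}\langle\mathbf a_\nu,\widehat{\mathbf u}\rangle^2$$
differs from $\phi_E(i^2\delta^2)$ by at most $r\varepsilon$ for every $i\in\mathcal I(U)$. The sum runs over the channels in $T$. For $\mathbf V$, "$r$-regular" will mean $(\mathcal I(U),r)$-regular.

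By (7.2), (4.4) and $L_i-L\le q\ell$, the averages in these two definitions differ by $o(\varepsilon)$ for partners. Thus, in either direction, the partner of an $r$-regular eigenpair with $1\le r\le64$ is $4r$-regular.

Let $\widehat{\mathbf u}^\circ$ be the projection of $\widehat{\mathbf u}$ on the channels that are not large. By (4.6) and (7.2), partners satisfy
$$\sqrt n\,|u_k(j)-\widehat u^\circ(j)|\le\ell^{-2},\qquad j\in U.\tag{7.3}$$

**Step 3. Rotation.** Take independent Haar orthogonal matrices $\mathbf O_i$ of order $L_i$, $i\in\mathcal I(U)$, independent of everything else. Let $\mathbf O$ act as $\mathbf O_i$ on the vectors $\mathbf a_\nu$ of class $i$. For $i\ge1$, let it also act as $\mathbf O_i$ on the corresponding $\mathbf b_\nu$. On the orthogonal complement of these vectors, let it be the identity.

This map commutes with $\mathbf V_{\widehat{\mathbf B}}$ and $\mathbf D$, and it preserves the conditional law of $\mathbf G$. Hence $\mathbf O\widehat{\mathbf V}\mathbf O^*$ has the same law as $\widehat{\mathbf V}$. The rotation changes neither the eigenvalues nor the numbers $\widehat\phi_i$, so it preserves regularity.

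Condition on $\widehat{\mathbf V}$ and consider a $64$-regular eigenpair. The class $i$ coordinates of $\sqrt n\,\mathbf O\widehat{\mathbf u}$ are distributed as
$$(L_i\widehat\phi_i)^{1/2}\,\boldsymbol\zeta^{(i)}/|\boldsymbol\zeta^{(i)}|,$$
where the $\boldsymbol\zeta^{(i)}$ are independent standard Gaussian vectors in $\mathbb R^{L_i}$. W.o.p. their coordinates $\zeta_\nu$ are at most $\ell$ in modulus, and $|\boldsymbol\zeta^{(i)}|=\sqrt{L_i}+O(\ell)$. For a channel $\nu$ of class $i$ we have $|\widehat\phi_i^{1/2}-\phi_E(w_\nu^2)^{1/2}|\le C\ell^{-3}$. For a large channel, $\phi_E(w_\nu^2)\le C\ell^{-52}$.

Assign further independent standard Gaussian variables $\zeta_\nu$ to the large channels. A cluster has at most $\ell$ channels, so w.o.p.
$$\Big|\sqrt n\,(\mathbf O\widehat{\mathbf u})^\circ(j)-\sum_\nu a_\nu(j)\phi_E(w_\nu^2)^{1/2}\zeta_\nu\Big|\le C\ell^{-3/2},\qquad j\in U.\tag{7.4}$$
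The sums in (7.4) have the joint law of $(Z_j(E))_{j\in U}$.

**Step 4. Counting.** Each index counted in $\omega_U(E,t)$ has a $64$-regular partner within $n^{-1}+\Delta$ of $E$. By (7.3), this partner satisfies $\sqrt n|\widehat u^\circ(j)|>t-\ell^{-2}$ for all $j\in U$. By Step 3, the expected number of such eigenpairs is at most $G_U(E,t-\ell^{-1})$ times the expected number of all $64$-regular eigenpairs of $\widehat{\mathbf V}$ in this window. Matching these back to $\mathbf V$ bounds the latter expectation by $\omega_+(E)$.

Conversely, each index counted in $\omega_-(E)$ has a $4$-regular partner within $n^{-1}-\Delta$ of $E$. Consider the $4$-regular eigenpairs of $\widehat{\mathbf V}$ in this window with $\sqrt n|\widehat u^\circ(j)|>t+\ell^{-2}$ for all $j\in U$. By Step 3, their expected number is at least $\omega_-(E)G_U(E,t+\ell^{-1})$. Their partners are $16$-regular, and by (7.3) they are counted in $\omega_U(E,t)$.

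All counts are at most $n+m$, so the exceptional events change these bounds by at most $n^{-Q}$. This proves Theorem 3.2. $\square$

## 8. Appendix

**Lemma 8.1.** *Let $\mathbf h,\mathbf h'$ be independent real vectors of dimension at most $n+m$. Assume that their coordinates are independent and either vanish or satisfy (3.2). Let $\mathbf F$ be a deterministic complex symmetric matrix, and put*
$$\Gamma=\tau\max_{j,l}|F_{jl}|+\max_j\Big(\frac1n\sum_l|F_{jl}|^2\Big)^{1/2}.$$
*Then w.o.p.*
$$\|\mathbf F\mathbf h\|_\infty+|\mathbf h^*\mathbf F\mathbf h'|+\Big|\mathbf h^*\mathbf F\mathbf h-\sum_jF_{jj}\mathbb Eh_j^2\Big|\le\ell^5\Gamma.$$

*Proof.* Bernstein's inequality and the bound on the means give, for a fixed vector $\mathbf a$, w.o.p.,
$$\Big|\sum_la_lh_l\Big|\le C\ell^2\big(\tau\|\mathbf a\|_\infty+n^{-1/2}|\mathbf a|\big).$$
So all the numbers $(\mathbf F\mathbf h)_j$, $(\mathbf F\mathbf h')_j$ and $\sum_{l<j}F_{jl}h_l$ are bounded by $C\ell^2\Gamma$ w.o.p.

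The bilinear form and the off-diagonal part of the quadratic form are sums $\sum_ja_jh_j$ with predictable coefficients of this size. Replace each coefficient by zero when it exceeds the bound. The martingale Bernstein inequality then bounds these sums by $C\ell^4\Gamma$ w.o.p.

Finally, $h_j^2\le\tau^2$ and $\mathbb Eh_j^4\le2\tau^2/m$. Bernstein's inequality bounds the centered diagonal part by $C\ell^2\Gamma$. $\square$

The following result is due to Zaitsev [16]. We state it in the form given in [5, (1.1)].

**Lemma 8.2.** *Let $\mathbf S$ be a sum of independent centered random vectors in $\mathbb R^d$, each of norm at most $b$. For every $t>0$, it can be coupled with a centered Gaussian vector $\mathbf Z$ with the same covariance so that*
$$\Pr\{|\mathbf S-\mathbf Z|>t\}\le Cd^2\exp\big(-ct/(d^2b)\big),$$
*where $C$ and $c$ are absolute constants.*

*Proof of Lemma 3.1.* Probabilities here are unconditional. Put $p_*=m\Pr\{|x_{11}|>\tau\}$. By $(C0)$ and $(C1)$,
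$$K_n\le Cn\tau^{4\alpha},\qquad np_*\sim\tau^{-\alpha}K_n,\qquad p_*\le C\tau^{3\alpha}.$$
The expected number of trees on $r\ge2$ vertices in the graph of $\mathbf B$ is at most
$$\binom{n+m}rr^{r-2}\Big(\frac{p_*}m\Big)^{r-1}\le Cn(Cp_*)^{r-1}.$$
Taking $r=\lceil\ell\rceil$ proves property 1. Taking $r=2$ and $r=3$ and applying Markov's inequality proves property 2.

The number of edges is binomial with mean $np_*\to\infty$. The expected number of edges that meet another edge is $O(np_*^2)$. So, with probability tending to one, there are $(1+o(1))np_*$ clusters with one edge.

Given the graph, the weights of these edges are independent, with the law of $|x_{11}|$ conditioned to exceed $\tau$. By $(C0)$, the conditional mean of $|\mathcal J_i|$ has the asymptotics stated in (3.1). It is at least $n^c$ because $\theta<1$. Chernoff's inequality and a union bound over $i\le i_*$ prove property 3. $\square$
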